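\documentclass{elsart}
\usepackage{amsmath,amssymb}
\newcommand{\Pe}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\CV}{\mathrm{CV}}

\begin{document}
\begin{frontmatter}

\title{The Exact Splitting Threshold of Cross Validation for Comparing Convex Density Estimation Procedures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how much evaluation data cross validation needs to compare penalized maximum likelihood estimators over convex classes with bounded likelihood ratios. Suppose the classes have entropy exponent $\gamma\le2$, $n^\beta$ observations are left out at a time, and the worse procedure has Kullback-Leibler risk $n^{-a}$. Cross validation is consistent for all such comparisons if and only if
$a<\max\{\beta,\min(6/(6+\gamma),\,\beta+(1-\beta)/\gamma)\}$.
No stability or uniqueness of the estimators is assumed. For leave-one-out the threshold holds for every $\gamma$, so consistency at the minimax rate is guaranteed exactly when $\gamma<2$. For these procedures this answers two questions of Lian (2007).
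\end{abstract}

\begin{keyword}
Density estimation\sep Leave-one-out cross validation\sep Splitting ratio\sep Maximum likelihood\sep Metric entropy
\end{keyword}
\end{frontmatter}

\section{Introduction}

Cross validation (CV) compares procedures by fitting them on $n_1$ observations and scoring them on the other $n_2=n-n_1$. Whether it finds the better procedure depends on $n_2$. For linear models, Shao (1993) showed that almost all the data must be used for evaluation. Yang (2007) found that much less will do when one of two regression procedures is nonparametric. Lian (2007) proved the counterpart for density estimation: a single splitting separates sufficiently different procedures once $n_2$ times the squared Hellinger loss of the worse one tends to infinity. That paper ends with two questions. Is leave-one-out CV inconsistent in nonparametric problems, as it is in linear models? And with many splittings, how does multiplying their likelihoods compare with taking a majority vote?

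For leave-one-out, sharp results are known for linear estimators such as kernel and projection estimators, where the criterion has an explicit expansion (Stone, 1984; Hall, 1987; Marron, 1987; Celisse, 2014). The optimality theorem of van der Laan et al.\ (2004) covers general bounded estimators but excludes leave-one-out. For empirical risk minimizers, Kearns and Ron (1999) showed that leave-one-out is not much worse than the training error. Finer general results assume algorithmic stability (Bousquet and Elisseeff, 2002; Lei, 2025), and Bayle et al.\ (2026) show that stability of two procedures need not carry over to their comparison. Regression with strongly convex penalties is studied by Rahnama Rad et al.\ (2020) and Bellec (2026). The closest analogue of our upper bound is in the Gaussian sequence model, where Bellec and Zhang (2021) control the error of Stein's unbiased risk estimate through the risk and the degrees of freedom. To compare procedures, the error of CV must be of smaller order than the risk, which is itself usually far below $n^{-1/2}$. We know of no such result for leave-one-out likelihood CV even for the maximum likelihood estimator of a bounded monotone density.

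In this paper we answer both questions for penalized maximum likelihood over convex classes with bounded likelihood ratios. Let the entropy of the classes at scale $\delta$ be at most about $\delta^{-\gamma}$, let $n_2=n^\beta$, and let the worse procedure have risk $n^{-a}$. For $\gamma\le2$ or $\beta=0$, the product of the likelihoods over all splittings is consistent for every such comparison if and only if $a$ is smaller than
\begin{equation}\label{astar}
a^*(\gamma,\beta)=\max\Big\{\beta,\ \min\Big(\frac6{6+\gamma},\ \beta+\frac{1-\beta}{\gamma}\Big)\Big\}.
\end{equation}
Voting has the threshold $\beta$, the same as a single splitting. Leave-one-out has the threshold $\min\{6/(6+\gamma),1/\gamma\}$. This exceeds the minimax exponent $2/(2+\gamma)$ (Yang and Barron, 1999) exactly in the Donsker range $\gamma<2$, and there we also obtain an oracle inequality with leading constant one and a remainder below the minimax rate.

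\section{Consistency result}

Let $X_1,\ldots,X_n$ be i.i.d.\ from $P_0$ with density $p_0>0$, and let $d_K(p_0,p)=\int p_0\log(p_0/p)$. For a given procedure, $\hat p_S$ is the estimate computed from the observations with indices in $S$, $\hat p_{-T}$ is the one computed without those in $T$, and $\hat p^{(k)}$ is the one computed from the first $k$. Put
\[
\CV=\binom{n}{n_2}^{-1}\sum_{|T|=n_2}\frac1{n_2}\sum_{i\in T}\log\frac{p_0(X_i)}{\hat p_{-T}(X_i)},
\qquad R=E\,d_K(p_0,\hat p^{(n_1)}),
\]
so that $E\,\CV=R$. The terms containing $p_0$ are common to all procedures. Choosing the smallest $\CV$ therefore means choosing the largest product of evaluation likelihoods. Leave-one-out is the case $n_2=1$.

\begin{defn}
A procedure is convex with exponent $\gamma>0$ if the following conditions hold.

(C1) For every $S$, $\hat p_S$ maximizes $\sum_{i\in S}\log p(X_i)-J(p)$ over a convex set $\cF$ of densities, where $J$ is a finite convex function on $\cF$. Ties are broken by any measurable rule that ignores the order of the observations.

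(C2) $|\log(p/p_0)|\le b$ for all $p\in\cF$.

(C3) For all points $x_1,\ldots,x_{2n}$ and all $\delta\in[1/n,1]$, the vectors $(\log p(x_i))_{i\le2n}$, $p\in\cF$, can be covered by $\exp(A\delta^{-\gamma})$ balls of radius $\delta$ in the maximum norm.
\end{defn}

Here $b$ and $\gamma$ are fixed, while $\cF$, $J$ and $A$ may depend on $n$, with $1\le A=n^{o(1)}$. Procedures being compared share the values of $b$, $\gamma$ and $A$. The true density need not lie in $\cF$. As usual, suprema over $\cF$ are taken to be measurable.

\begin{thm}\label{up}
Let $n_2=n^{\beta+o(1)}$ with $0\le\beta<1$, suppose $\gamma\le2$ or $\beta=0$, and let $0\le a<a^*(\gamma,\beta)$. For any $m_n=n^{o(1)}$ convex procedures $\hat P_1,\ldots,\hat P_{m_n}$ with exponent $\gamma$,
\begin{equation}\label{ratio}
\max_{i\le m_n}\frac{|\CV_i-R_i|+|d_K(p_0,\hat p_i^{(n_1)})-R_i|}{R_i+n^{-a}}\rightarrow0\quad\mbox{in probability}.
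\end{equation}
In particular, $\hat P_1$ is selected with probability tending to one if
\[
\min_{i>1}R_i\ge n^{-a+o(1)}\qquad\mbox{and}\qquad\limsup_n\frac{R_1}{\min_{i>1}R_i}<1.
\]
\end{thm}

\begin{rem}
Consider densities on a cube that, like $p_0$, lie between two positive constants. Condition (C3) holds for H\"older balls of smoothness $s$ in dimension $d$ with $\gamma=d/s$. It holds for monotone densities and total variation balls on an interval with $\gamma=1$ and $A=O(\log n)$. More generally it holds whenever the fat-shattering dimension at scale $\delta$ is $O(\delta^{-\gamma})$ (Alon et al., 1997). Any further convex constraints and any convex penalty may be added.
\end{rem}

In the proofs $n$ is large, $c$ and $C$ are positive constants depending only on $b$ and $\gamma$, and $L$ is a factor of the form $C(A\log n)^C$. All three may change from line to line. Write $f_p=\log(p/p_0)$, and let $\hat f_k$ and $\hat f_{-T}$ correspond to $\hat p^{(k)}$ and $\hat p_{-T}$. Let $R^{(k)}=E\,d_K(p_0,\hat p^{(k)})$. The empirical measures of the first $k$ observations, of those in $T$, and of $j$ new independent observations are $\Pe_k$, $\Pe_T$ and $\Pe_j'$.

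Put $\theta(p)=d_K(p_0,p)^{1/2}$. Since $P_0e^{f_p}=1$, $\theta(p)$ is the $L_2(P_0)$ norm of $\zeta(f_p)$, where $\zeta(x)=\mathrm{sign}(x)(e^x-1-x)^{1/2}$. The derivative of $\zeta$ is bounded away from zero and infinity on $[-b,b]$, so
\begin{equation}\label{norm}
P_0f_p^2\le C\theta(p)^2,\qquad(\theta(p)-\theta(q))^2\le CP_0(f_p-f_q)^2 .
\end{equation}

We need three lemmas. The first uses the familiar link between convexity and stability (Bousquet and Elisseeff, 2002), although here there is curvature only at the observed points. It does not require (C3).

\begin{lem}\label{curv}
Let $\Lambda_k(p)=\Pe_kf_p-J(p)/k$. For $p\in\cF$ and $0\le j\le k$,
\begin{align}
\Lambda_k(\hat p^{(k)})-\Lambda_k(p)&\ge c\,\Pe_k(\hat f_k-f_p)^2,\label{gap}\\
E\,\Pe_k(\hat f_k-\hat f_{k-j})^2&\le\frac{Cj}{k}\big(E\,\Pe_k\hat f_k+R^{(k-j)}\big).\label{stab}
\end{align}
\end{lem}
Proof. Let $g=\hat f_k-f_p$ and $\bar p=(\hat p^{(k)}+p)/2$. Then $f_{\bar p}=(\hat f_k+f_p)/2+\log\cosh(g/2)$, and (C1) gives
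\[
\Lambda_k(\hat p^{(k)})\ge\Lambda_k(\bar p)\ge\tfrac12\Lambda_k(\hat p^{(k)})+\tfrac12\Lambda_k(p)+\Pe_k\log\cosh(g/2).
\]
Since $|g|\le2b$, this proves (\ref{gap}). Now take $p=\hat p^{(k-j)}$. It is optimal for the first $k-j$ observations, so the left side of (\ref{gap}) is at most $k^{-1}\sum_{k-j<i\le k}g(X_i)$. For these $i$, $E\hat f_k(X_i)=E\,\Pe_k\hat f_k$ by symmetry and $E\hat f_{k-j}(X_i)=-R^{(k-j)}$ by independence. $\Box$

Let $\Delta$ be the average of $(\Pe_T-P_0)\hat f_{-T}$ over all $T$ of size $n_2$. Then
\begin{equation}\label{dec}
\CV=\binom n{n_2}^{-1}\sum_{|T|=n_2}d_K(p_0,\hat p_{-T})-\Delta .
\end{equation}
The second lemma bounds $\Delta$ by doubling the evaluation set repeatedly. A similar dyadic decomposition was used for uniformly stable algorithms by Bousquet et al.\ (2020). We write $\|Z\|_q=(E|Z|^q)^{1/q}$.

\begin{lem}\label{tree}
If $h\ge0$ is an integer, $j_*=2^hn_2\le n$ and $q\ge1$, then
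\[
\|\Delta\|_q\le\|(\Pe'_{j_*}-P_0)\hat f_{n-j_*}\|_q+\sum_{j=n_2,2n_2,4n_2,\ldots,j_*/2}\|(\Pe_j'-P_0)(\hat f_{n-j}-\hat f_{n-2j})\|_q .
\]
\end{lem}
Proof. Take $2^h$ disjoint index sets of size $n_2$ as the leaves of a binary tree, and identify each node with the union of the leaves below it. Let $\Delta_l$ be the average of $(\Pe_U-P_0)\hat f_{-U}$ over the nodes $U$ of height $l$. Averaging $\Delta_0$ over all permutations of the sample gives $\Delta$, so $\|\Delta\|_q\le\|\Delta_0\|_q$. If $U^+$ is the parent of $U$, then $\Delta_l-\Delta_{l+1}$ is the average of $(\Pe_U-P_0)(\hat f_{-U}-\hat f_{-U^+})$ over the nodes of height $l$. Neither fit uses the observations in $U$, so each of these variables has the law of the one indexed by $j=2^ln_2$ in the statement. Finally $\Delta_h$ gives the first term. $\Box$

The third lemma says how large a function can be away from the sample when it is small on the sample. Let $\mathcal D$ consist of all differences of two members of $\{f_p:p\in\cF\}\cup\{0\}$. Define
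\[
\tau=n^{-1/\max(\gamma,2)},\qquad\omega(r)=\tau\,r^{(2-\gamma)_+/4},\qquad\alpha(t)=\min(1,t^{-\gamma}/n),
\]
and, for $1\le j\le n$,
\begin{equation}\label{rho}
\rho(j)=\sup_{0<t\le1}t\min\Big\{\alpha(t),\sqrt{\alpha(t)/j}\Big\}
=\max\Big\{\frac{n^{-1/\gamma}}{\sqrt j},\ \frac{(j/n)^{1/\gamma}}{j},\ \frac1n\Big\}.
\end{equation}
The equality holds because the function of $t$ is a power between the points $0$, $n^{-1/\gamma}$, $(j/n)^{1/\gamma}$ and $1$. Note that $\rho$ is nonincreasing and $\omega$ is concave. We shall use Talagrand's inequality in the following form (Ledoux, 2001, Chapter 4): a convex $\sigma$-Lipschitz function of independent random signs is within $x\sigma$ of its median, except with probability $4e^{-x^2/16}$.

\begin{lem}\label{samp}
Let $n/2\le k\le n$. With probability at least $1-n^{-2}$, all $g\in\mathcal D$ and $1\le j\le n$ satisfy
\begin{gather}
P_0g^2\le32\,\Pe_kg^2+L\tau^2,\qquad\Pe_kg^2\le32\,P_0g^2+L\tau^2,\label{iso}\\
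E'|(\Pe_j'-P_0)g|\le L\big\{(\Pe_kg^2/j)^{1/2}+\rho(j)\big\},\label{fresh}
\end{gather}
where $E'$ integrates over the new observations. Moreover,
\begin{equation}\label{opt}
E\,\Pe_k\hat f_k\le L\,\omega(R^{(k)}+\tau^2).
\end{equation}
\end{lem}
Proof. We use a double sample, as in Anthony and Bartlett (2000). Take new observations $X_1',\ldots,X_k'$ and exchange $X_i$ with $X_i'$ according to independent random signs. This preserves the joint law, and we may condition on the pairs before the exchange.

Fix $t\in[4/n,2b]$. On the $2k$ points, $\mathcal D$ is covered within $t/2$ by $\exp(CAt^{-\gamma})$ vectors. For one such vector $u$, let $N$ and $N'$ count the points of the two samples at which $|u|>3t/2$. By Hoeffding's inequality, $|N-N'|\le\sqrt{2(N+N')x}$ except with probability $2e^{-x}$, and then $N\le2N'+3x$ and $N'\le2N+3x$. Take $x=CAt^{-\gamma}+5\log n$. Except with probability $2n^{-5}$, every $g\in\mathcal D$ satisfies
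\[
\Pe_k'(|g|>2t)\le2\,\Pe_k(|g|>t)+3x/k
\]
and the same inequality with the samples interchanged. A binomial median is within one of the mean. Hence, if the first sample admits a $g$ violating either inequality with $P_0$ in place of $\Pe_k'$ and $3x+2$ in place of $3x$, that $g$ violates the original inequality with conditional probability at least $1/2$. Take a union bound over $t=2^l\cdot4/n$ and use monotonicity in $t$. With probability at least $1-n^{-2}$, for all $g\in\mathcal D$ and $t\ge4/n$,
\begin{equation}\label{tail}
P_0(|g|>4t)\le2\,\Pe_k(|g|>t)+L\alpha(t),
\end{equation}
and likewise with $P_0$ and $\Pe_k$ interchanged. Multiplying by $32t$ and integrating over $t\le b$ gives (\ref{iso}), because $\int_0^bt\alpha(t)\,dt\le C\tau^2\log n$ and the range $t<4/n$ contributes $O(n^{-2})$.

For (\ref{fresh}), cut $g$ into the $O(\log n)$ pieces $g_t=g1\{4t<|g|\le8t\}$, $t=2^l\cdot4/n$, and a remainder bounded by $16/n$. With $\pi_t=P_0(|g|>4t)$, first and second moments give
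\[
E'|(\Pe_j'-P_0)g_t|\le16t\min\{\pi_t,\sqrt{\pi_t/j}\}.
\]
This bound is increasing and subadditive in $\pi_t$, and $\pi_t\le2\Pe_kg^2/t^2+L\alpha(t)$ by (\ref{tail}). Summing over $t$ proves (\ref{fresh}).

For (\ref{opt}), put $|f|_*^2=(\Pe_k+\Pe_k')f^2$ and condition on the pairs again. For $1/n\le\delta_0\le u\le C$, Dudley's entropy bound, truncated at $\delta_0$, gives
\[
E\sup_{|f_p|_*\le u}(\Pe_k-\Pe_k')f_p\le C\delta_0+Cn^{-1/2}\int_{\delta_0}^u(A\delta^{-\gamma})^{1/2}d\delta .
\]
Take $\delta_0=1/n$ if $\gamma\le2$ and $\delta_0=\tau$ otherwise. For $u\ge\tau$ the bound is at most $L\omega(u^2)$. The supremum is a convex function of the signs with Lipschitz constant $Cu/\sqrt n\le C\omega(u^2)$. Apply Talagrand's inequality for $u=\tau,2\tau,4\tau,\ldots$. Except with probability $n^{-2}$, all $p\in\cF$ satisfy $(\Pe_k-\Pe_k')f_p\le L\omega(|f_p|_*^2+\tau^2)$. Since $P_0\hat f_k\le0$, Jensen's inequality yields
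\[
E\,\Pe_k\hat f_k\le E(\Pe_k-\Pe_k')\hat f_k\le L\,\omega(E|\hat f_k|_*^2+\tau^2).
\]
Finally $E|\hat f_k|_*^2\le CR^{(k)}+L\tau^2$ by (\ref{norm}) and (\ref{iso}). $\Box$

\medskip
Proof of Theorem \ref{up}. Fix one procedure, and put $k=n_1$, $r=R+n^{-a}$ and $W=r+\omega(r)$. The assumptions imply $r\ge\tau^2$. All functions are bounded, so exceptional events of probability $O(n^{-2})$ do not affect the expectations below.

\emph{Step 1: the effect of deleting observations.} Let $\Gamma_j=E\,\Pe_k(\hat f_k-\hat f_{k-j})^2$. By (\ref{stab}) and (\ref{opt}), and by (\ref{norm}) and (\ref{iso}),
\[
\Gamma_j\le\frac{Cj}n\big(LW+R^{(k-j)}\big),\qquad R^{(k-j)}\le2R+C\Gamma_j+L\tau^2 .
\]
Substitute the second inequality into the first. For a small constant $c_0\le1/4$ we obtain
\begin{equation}\label{gam}
\Gamma_j\le LWj/n,\qquad R^{(k-j)}\le LW\qquad(0\le j\le c_0n).
\end{equation}

\emph{Step 2: the evaluation error.} Apply Lemma \ref{tree} with $q=1$ and $j_*\in(c_0n/2,c_0n]$. By (\ref{norm}) and (\ref{gam}), the first term is at most $(CR^{(n-j_*)}/j_*)^{1/2}\le L\sqrt{W/n}$. For $g=\hat f_{n-j}-\hat f_{n-2j}$, comparing both fits with $\hat f_k$ gives
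\[
E\,\Pe_kg^2\le2\Gamma_{j-n_2}+2\Gamma_{2j-n_2}\le LWj/n .
\]
By (\ref{fresh}), each of the $O(\log n)$ other terms is at most $L\{\sqrt{W/n}+\rho(n_2)\}$. Lemma \ref{tree} with $h=0$ also gives $E|\Delta|\le C\sqrt{r/n_2}$. Thus
\begin{equation}\label{delta}
E|\Delta|\le L\min\big\{\sqrt{r/n_2},\ \sqrt{W/n}+\rho(n_2)\big\}.
\end{equation}

\emph{Step 3: concentration of the loss.} We adapt an idea of Chatterjee (2014) and van de Geer and Wainwright (2017). Divide $\cF$ into the at most $Cn$ nonempty shells $\cF_l=\{p:l\tau\le\theta(p)<(l+1)\tau\}$, and let $M_l=\sup_{\cF_l}\Lambda_k$. Define $M_l'$ in the same way from an independent sample of size $k$, and exchange pairs as in Lemma \ref{samp}. Given the pairs, $M_l$ and $M_l'$ have the same law. Each is a convex function of the signs with Lipschitz constant at most $k^{-1/2}\sup_{\cF_l}|f_p|_*$. By Talagrand's inequality, (\ref{norm}) and (\ref{iso}), except with probability $O(n^{-2})$,
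\[
|M_l-M_l'|\le L(l+1)\tau/\sqrt n\qquad\mbox{for all }l.
\]
Let the two estimates lie in shells $l$ and $l'$, with values $\hat\theta$ and $\hat\theta'$ of $\theta$. Apply (\ref{gap}), (\ref{iso}) and (\ref{norm}) to every $p\in\cF_{l'}$, and then use $M'_{l'}\ge M'_l$:
\[
c(\hat\theta-\hat\theta')^2-L\tau^2\le M_l-M_{l'}\le(M_l-M_l')+(M_{l'}'-M_{l'})\le\frac{L(\hat\theta+\hat\theta'+\tau)}{\sqrt n}.
\]
Hence $E(\hat\theta-\hat\theta')^2\le L(\sqrt{r/n}+\tau^2)$. By the Jensen and Cauchy-Schwarz inequalities,
\begin{equation}\label{loss}
E|\hat\theta^2-R|\le E|\hat\theta^2-\hat\theta'^2|\le L\big(r^{3/4}n^{-1/4}+\tau r^{1/2}\big).
\end{equation}

\emph{Step 4: the exponents.} By (\ref{dec}), (\ref{delta}) and (\ref{loss}), the expectation of the ratio in (\ref{ratio}) for this procedure is at most
\begin{equation}\label{final}
L\Big[(nr)^{-1/4}+\frac{\tau}{\sqrt r}+\min\Big\{\frac1{\sqrt{n_2r}},\ \frac{\sqrt{\omega(r)/n}+\rho(n_2)}{r}\Big\}\Big].
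\end{equation}
This decreases in $r$, so we may set $r=n^{-a}$. The first two terms are then negative powers of $n$. So is $(n_2r)^{-1/2}$ if $a<\beta$. If $\gamma\le2$, then
\[
\frac{\sqrt{\omega(r)/n}}r=n^{\{a(6+\gamma)-6\}/8},\qquad\frac{\rho(n_2)}r\le n^{a-1}+n^{a-\beta-(1-\beta)/\gamma+o(1)},
\]
and both are polynomially small when $a$ is below the minimum in (\ref{astar}). If $\gamma>2$ and $\beta=0$, then $\sqrt{\omega(r)/n}+\rho(n_2)\le2n^{-1/\gamma}$ and $a<1/\gamma$. In all cases (\ref{final}) is $O(n^{-\eta})$ for some $\eta>0$, uniformly over the procedures. Summing over the $n^{o(1)}$ procedures proves (\ref{ratio}). The last assertion follows from (\ref{ratio}) with a slightly larger $a$. $\Box$

\begin{rem}
Theorem \ref{up} also holds for $V$-fold CV with $V=n/n_2$. In Lemma \ref{tree} one averages over cyclic shifts of the folds instead of permutations.
\end{rem}

For leave-one-out, the conclusion extends to the estimates computed from the whole sample.

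\begin{cor}\label{loo}
Let $\hat\imath$ be selected by leave-one-out CV among $n^{o(1)}$ convex procedures with exponent $\gamma$. For every $a<\min\{6/(6+\gamma),1/\gamma\}$,
\[
d_K(p_0,\hat p_{\hat\imath}^{(n)})\le(1+o_P(1))\min_id_K(p_0,\hat p_i^{(n)})+o_P(n^{-a}).
\]
If $\gamma<2$, the remainder can be taken to be $o_P(n^{-2/(2+\gamma)})$.
\end{cor}
Proof. By (\ref{stab}) and (C2), $E\,\Pe_n(\hat f_n-\hat f_{n-1})^2\le C/n$. Then (\ref{norm}) and (\ref{iso}) give $E\{\theta(\hat p^{(n)})-\theta(\hat p^{(n-1)})\}^2\le L\tau^2$, so the two losses differ by at most $L\tau\sqrt r$ in mean. Hence (\ref{ratio}) holds with $\hat p_i^{(n)}$ in place of $\hat p_i^{(n_1)}$. The ratio of $\CV_i+n^{-a}$ to $d_K(p_0,\hat p_i^{(n)})+n^{-a}$ therefore tends to one in probability, uniformly in $i$. $\Box$

\begin{rem}
Under (C2), $d_K$ is equivalent to the squared Hellinger distance. So for convex procedures, the conclusion of Corollary 1 of Lian (2007) holds for leave-one-out whenever the worse one has exact Hellinger rate $n^{-a/2}$ with $a<a^*(\gamma,0)$. For monotone densities and total variation balls this allows $a<6/7$, while the minimax exponent is $2/3$.
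\end{rem}

\begin{rem}
A correctly specified parametric competitor need not be convex. For maximum likelihood over any family, $\Pe_T\hat f_{-T}\le\Pe_T\hat f_n$. Thus $\CV\ge-\Pe_n\hat f_n$ and $E|\CV|\le R+2E(\Pe_n\hat f_n)_+$. If these two terms are $O(1/n)$, then with probability tending to one the parametric estimate is preferred to any given convex procedure with risk at least $n^{-a}$, $a<a^*$.
\end{rem}

\section{Inconsistency result}

We now show that the threshold (\ref{astar}) is exact, even without penalties and even when one procedure is better by a factor tending to infinity.

\begin{thm}\label{low}
Let $n_2$, $\beta$ and $\gamma$ be as in Theorem \ref{up}, let $a^*(\gamma,\beta)\le a\le1$, and let $P_0$ be uniform on $[0,1]$. There are two convex procedures with exponent $\gamma$, $A=1$ and $J=0$, such that $R_2=n^{-a+o(1)}$ and $R_1/R_2\rightarrow0$, but
\[
\liminf_nP_0(\CV_2<\CV_1)\ge1/2 .
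\]
\end{thm}

Proof. We may assume $a>a^*$, since the case $a=a^*$ follows by letting $a$ decrease to $a^*$ slowly enough with $n$. Put $r=n^{-a}$ and $\ell=\log n$. We shall construct a convex class $\cF$ of densities equal to one on $(1/2,1]$, with maximum likelihood estimator $\hat p$, such that
\begin{equation}\label{goal}
\sup_{p\in\cF}d_K(p_0,p)=o(r),\qquad|\CV(\hat p)|/r\rightarrow\infty\quad\mbox{in probability}.
\end{equation}
To see that this suffices, let $q$ equal $1$, $1+\sqrt r$ and $1-\sqrt r$ on $[0,1/2]$, $(1/2,3/4]$ and $(3/4,1]$. A fixed density is a convex procedure, and $d_K(p_0,q)\sim r/4$, $\CV(q)=O_P(r)$. The maximum likelihood estimator over $q\cF$ is $q\hat p$. Its loss and its $\CV$ are the sums of those of $q$ and $\hat p$. Both pairs $(\hat p,q)$ and $(p_0,q\hat p)$ thus have the required risks. When $|\CV(\hat p)|>|\CV(q)|$, the wrong member of one of these pairs is selected. For each $n$ we take the pair with the larger error probability.

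In both constructions the members of $\cF$ are constant on each of $O(N)$ fixed cells, equal to one elsewhere, and within $t$ of one, where $Nt^\gamma\rightarrow0$. Their logarithms have covering number at most $\lceil2t/\delta\rceil^{O(N)}\le\exp(CNt^\gamma\delta^{-\gamma})$. Hence (C2) and (C3) hold with $b=A=1$ for large $n$. Since $a>a^*$, one of the following two cases applies.

\medskip
\emph{Case I: $a>\beta+(1-\beta)/\gamma$.} Here the estimate will depend, away from the sample, on a parity. Parity rules are a familiar source of bad examples for leave-one-out (see Kearns and Ron, 1999), and we realize one as a unique maximum likelihood estimate.

Let $B^+$ and $B^-$ be disjoint intervals in $[0,1/2]$ of length $1/(4n_2)$, and let $\sigma=1_{B^+}-1_{B^-}$. Cut each into $N=\lceil n\ell/n_2\rceil$ equal cells, and put $t=n_2r\ell$. Then $Nt^\gamma=n^{1-\beta-\gamma(a-\beta)+o(1)}\rightarrow0$. For a set $I$ of cells, let $\chi(I)=1$ if the number of its cells in $B^+$ is even, and $\chi(I)=-1$ otherwise. For $|I|\le n/n_2$ define
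\[
p_I=\begin{cases}1+t(1-|I|/n^3)&\mbox{on the cells in }I,\\
1+t\{\chi(I)\sigma/2-c_I\}&\mbox{on the other cells},\\
1&\mbox{outside }B^+\cup B^-,\end{cases}
\]
where $c_I=O(|I|/N)=O(1/\ell)$ makes $p_I$ a density. Let $\cF$ be the convex hull of the $p_I$. All its members have loss at most $Ct^2/n_2=o(r)$.

Suppose that a training sample $S$ occupies exactly the cells in $I$, with $1\le|I|\le n/n_2$. We claim that $\sum_{i\in S}(p_{I'}-p_I)(X_i)<0$ for every $I'\ne I$. If $I'\supset I$, every nonzero term is negative. Otherwise one term is at most $-t/3$ and each of the others is at most $t/n^2$. As $p_I$ has the same value at all training points in $B^+\cup B^-$, it follows that $\sum_{i\in S}(p/p_I-1)(X_i)<0$ for all $p\in\cF\setminus\{p_I\}$. Since $\log x\le x-1$, $p_I$ is the unique maximizer.

Now let $I$ be the set of cells occupied by the whole sample. For a fixed evaluation set $T$, let $T^\pm$ be the number of its observations in $B^\pm$, and put $H_T=(-1)^{T^+}(T^+-T^-)$. Note that $E(T^++T^-)^2\le1$. With probability tending to one, the training sample occupies between $1$ and $n/n_2$ cells. With probability $1-O(1/\ell)$, every evaluation point in $B^+\cup B^-$ is the only observation in its cell. On these events the parity of the training sample is $\chi(I)(-1)^{T^+}$, so
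\[
\sum_{i\in T}\log\hat p_{-T}(X_i)=\frac t2\chi(I)H_T+o(t)(T^++T^-).
\]
Off these events the same holds with $O(t)$ in place of $o(t)$. If $\bar H$ is the average of $H_T$ over $T$, we obtain
\[
E\big|n_2\CV+t\chi(I)\bar H/2\big|=o(t).
\]
The U-statistic $\bar H$ has variance at most $n_2/n\rightarrow0$. Writing $H_T=\sum_{i\in T}\sigma(X_i)\prod_{j\in T}(1-2\cdot1_{B^+}(X_j))$ shows that its mean is $-\frac12(1-\frac1{2n_2})^{n_2-1}\le-\frac14$. Therefore $|\CV|\ge(1/8-o_P(1))\,r\ell$, which proves (\ref{goal}).

\medskip
\emph{Case II: $\gamma\le2$ and $a>\max\{\beta,6/(6+\gamma)\}$.} Here $\cF$ will be a product of many small polytopes, each contributing much more to the fluctuation of $\CV$ than to the risk. Choose $0<\eta<a-\beta$ with $3(1-a)+2\eta<a\gamma/2$, and put
\[
D=\lceil n^{1+\eta}r\rceil,\quad K=\lceil nrD\ell^2\rceil,\quad N=KD,\quad\epsilon=\sqrt r/\ell^2,\quad t=\epsilon\ell .
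\]
Then $Nt^\gamma\rightarrow0$ and, for some $\eta'>0$,
\begin{equation}\label{room}
KD/n\le n^{-3\eta'},\qquad Dn_2/n\le n^{-3\eta'}.
\end{equation}
Cut $[0,1/2]$ into $K$ equal blocks, and each block into $2D$ equal cells. Label the cells of each block by the $2D$ signed coordinate vectors of $\mathbb R^D$, and let $\psi(x)$ be the label of the cell containing $x$.

Let $\varphi$ and $\bar\Phi$ be the standard normal density and upper tail, and put $\kappa=\sqrt D$ and $M=\lceil1/\bar\Phi(\kappa)\rceil$. Independently for each block, draw standard normal vectors $V_1,\ldots,V_M$ in $\mathbb R^D$. The polytope of that block is the convex hull of those with $|V_u|_\infty\le\ell$, or $\{0\}$ if there are none. Let $\cF$ consist of the densities that on each block equal $1+\epsilon\langle v,\psi\rangle$ for some $v$ in its polytope. All have loss at most $Ct^2=o(r)$. The likelihood is maximized block by block, and ties are broken within each block. We prove (\ref{goal}) with the polytopes random. By Fubini's theorem it then holds for a fixed choice of them.

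Write $\CV=-n^{-1}\sum_{k\le K}\xi_k$, where $\xi_k$ collects the terms with $X_i$ in block $k$. Condition on which block, if any, contains each observation. Then the $\xi_k$ are independent. By (\ref{room}), we may assume that every block contains between $n/(4K)$ and $n/K$ observations. Consider one block, with $s$ observations and contribution $\xi$, and put $w=\epsilon\sqrt{sD}\asymp\ell^{-3}$. We claim that
\begin{equation}\label{claim}
E\xi\le0,\qquad E\xi^2\le C\ell^2,\qquad P(\xi\ge w/4)\ge1/10 .
\end{equation}

For the first two claims, fix the polytope and regard the block as a density estimation problem with sample size $s$. Grouping the sets $T$ by the number of their points in the block shows that $-\xi/s$ is a weighted average of the $\CV$ criteria of this problem, with evaluation sizes $1,\ldots,s$. Each has nonnegative mean, so $E\xi\le0$. Since $t\sqrt{sD}\le1$, all losses in this problem are at most $Ct^2\le C/s$. For $s/2\le k\le s$,
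\[
E\,\Pe_k\hat f_k\le t\sqrt D\,E|\Pe_k\psi|\le t\sqrt{D/k}\le C/s ,
\]
so (\ref{stab}) gives $E\,\Pe_k(\hat f_k-\hat f_{k-j})^2\le Cj/s^2$. Except with probability $2De^{-k/(16D)}$, which is negligible by (\ref{room}), every cell receives at least half its expected share of the $k$ observations. The same bound therefore holds with the uniform law on the block in place of $\Pe_k$. Apply Lemma \ref{tree} with $q=2$ and $j_*\in(s/2,s]$. Each of its $O(\ell)$ terms is at most $C/s$. With (\ref{dec}), this gives $E\xi^2\le C\ell^2$.

For the third claim we show that, with probability bounded below, almost all splittings select the same vertex. Let $z=\sum\psi(X_i)$, summed over the block. We have $E|z|^2=s$ and $\mathrm{Var}|z|^2\le2s^2/D$. By the inequalities of Chebyshev and Bernstein, with probability tending to one,
\begin{equation}\label{z}
|z|\ge\sqrt s/2,\qquad|z|_\infty\le C\sqrt{s\ell/D}.
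\end{equation}
Given the data, the $G_u=\langle V_u,z\rangle/|z|$ are independent standard normal variables, independent of the components of the $V_u$ orthogonal to $z$. Let $\mathcal E_0$ be the event that (\ref{z}) holds, exactly one $G_u$ exceeds $\kappa$, and this one, denoted $G_*$, lies in $[\kappa+1/\kappa,2\kappa]$. Then
\[
P(\mathcal E_0)=M\{\bar\Phi(\kappa+1/\kappa)-\bar\Phi(2\kappa)\}\{1-\bar\Phi(\kappa)\}^{M-1}+o(1)\rightarrow e^{-2}.
\]
On $\mathcal E_0$ the corresponding vector satisfies $|V_*|_\infty=O_P(\sqrt\ell)$ by (\ref{z}). So $\mathcal E=\mathcal E_0\cap\{|V_*|_\infty\le\ell\}$ also has probability tending to $e^{-2}$.

Let $T$ be a uniformly random evaluation set, and let $z_T$ be the part of the sum $z$ that comes from $T$. Except with probability $O(n^{-5})$, $T$ has at most $2sn_2/n+\ell^2$ points in the block, and $|z_T|^2$ is at most $\ell^2$ times their number. These follow from the Chernoff and bounded difference inequalities. By (\ref{room}) we then have $|z_T|\le n^{-\eta'}\sqrt{s/D}$. On $\mathcal E_0$, write $z-z_T=\lambda z/|z|+y$ with $y\perp z$, so that $\lambda\ge\sqrt s/4$ and $|y|\le|z_T|$. For $u\ne*$,
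\[
\langle z-z_T,V_*-V_u\rangle=\lambda x_u/\kappa+\langle y,V_*-V_u\rangle,
\]
where $x_u=\kappa(G_*-G_u)\ge1+\kappa(\kappa-G_u)\ge1$. Given the data, $T$ and all the $G_u$, the last inner product is $N(0,2|y|^2)$. It is below $-\lambda x_u/(2\kappa)$ with probability at most
\[
\exp(-n^{2\eta'}x_u^2/256)\le n^{-5}e^{-2x_u}.
\]
These bounds can be summed, since $\varphi(x)\le\varphi(\kappa)e^{\kappa(\kappa-x)}$ gives
\[
E\Big[1_{\mathcal E_0}\sum_{u\ne*}e^{-2x_u}\Big]\le M\int_{-\infty}^\kappa e^{-2\kappa(\kappa-x)}\varphi(x)\,dx\le\frac{M\varphi(\kappa)}\kappa\le C.
\]
Thus on $\mathcal E$, outside an event of probability $O(n^{-5})$, $\langle z-z_T,V_*-V_u\rangle\ge\sqrt{s/D}/8$ for all $u\ne*$. The derivative of the training log-likelihood at $V_*$, in the direction $V_u-V_*$ of another retained vector, is then at most
\[
\epsilon\langle z-z_T,V_u-V_*\rangle+4st^2\le-\frac w{8D}+\frac{4w^2\ell^2}D<0 .
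\]
By concavity, $V_*$ is the unique maximizer. Averaging over $T$, we find that on $\mathcal E$ the variable $\xi$ differs by $O(n^{-4})$ in mean from
\[
\sum\log(1+\epsilon\langle V_*,\psi(X_i)\rangle)\ge\epsilon|z|G_*-st^2\ge w/3 .
\]
Since $e^{-2}>1/10$, Markov's inequality completes the proof of (\ref{claim}).

From (\ref{claim}), $E\xi_-\ge E\xi_+\ge w/40$, and the Cauchy-Schwarz inequality gives $P(\xi<0)\ge c\ell^{-8}$. Let $Q(Z,x)=\sup_uP(u\le Z\le u+x)$. A closed interval shorter than $w/4$ misses $(-\infty,0)$ or $[w/4,\infty)$, so $Q(\xi_k,c\ell^{-3})\le1-c\ell^{-8}$ for every $k$. The Kolmogorov-Rogozin inequality (Petrov, 1995, Chapter 2) states that for independent variables and $0<x\le x'$,
\[
Q\Big(\sum_k\xi_k,\,x'\Big)\le\frac{Cx'}x\Big\{\sum_k\big(1-Q(\xi_k,x)\big)\Big\}^{-1/2}.
\]
Taking $x'=2nr\ell$ and using $K\ge(nr)^2n^\eta$, we conclude that
\[
P(|\CV|\le r\ell)\le Cnr\ell^8/\sqrt K+o(1)\rightarrow0 .
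\]
This proves (\ref{goal}). $\Box$

\begin{rem}
Majority voting has the threshold $\beta$. If $a<\beta$, then (\ref{loss}) and the bound $C\sqrt{r/n_2}$ on the evaluation error apply to each single splitting. The expected fraction of wrong votes tends to zero, so voting is consistent, as in Yang (2007). If $a>\beta$, compare the uniform density $p_0$ with the density equal to $1/2$ on $[0,n^{-a}]$ and constant elsewhere, whose loss is of order $n^{-a}$. Every evaluation set that misses $[0,n^{-a}]$ votes for the latter, and the expected fraction of the other sets is at most $n_2n^{-a}\rightarrow0$. Hence, for $\gamma\le2$, the product has a strictly larger threshold than the vote exactly when $\beta<6/(6+\gamma)$.
\end{rem}

\begin{rem}
Convexity cannot be dropped from Corollary \ref{loo}. Cut $[0,1]$ into $2D$ cells labelled by $\psi$ as above, with $D=\lceil n^{\gamma/(2+\gamma)}\rceil$. The densities $1+\epsilon\langle v,\psi\rangle$ with $v\in\{\pm1\}^D$ and $\epsilon=\sqrt{D/n}/4$ satisfy (C2) and (C3), and have loss of order $n^{-2/(2+\gamma)}$. Give them penalties $-Z_v/20$, where the $Z_v$ are independent standard exponential variables. With probability tending to one, $\max_vZ_v\le D$ and the largest log-likelihood is at least $\epsilon|z|_1-n\epsilon^2\ge D/8$, because $|z|_1/\sqrt{nD}\rightarrow\sqrt{2/\pi}$. The selected density then has positive log-likelihood. By the lack of memory of $Z_v$, its lead over the runner-up is stochastically at least $Z_v/20$, whereas deleting an observation changes each score by $O(\epsilon)$. So all leave-one-out fits equal the full fit with probability tending to one. For a suitable fixed choice of the penalties, leave-one-out thus prefers this procedure to the true density with probability tending to one.
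\end{rem}

\section{Conclusions}

For convex likelihood procedures with $\gamma\le2$, the two theorems give the evaluation size $n^\beta$ needed at every rate $n^{-a}$, $a<1$. One observation suffices when $a<\min\{6/(6+\gamma),1/\gamma\}$. When $1/\gamma\le a<6/(6+\gamma)$, one needs $\beta>(a\gamma-1)/(\gamma-1)$. At $a=6/(6+\gamma)$ the requirement jumps to $\beta>a$, the condition for a single splitting.

These are worst-case thresholds. The classes in Theorem \ref{low} depend on $n$, and a particular class may allow faster rates to be resolved. We have not determined the logarithmic factors at the threshold, or the threshold when $\gamma>2$ and $\beta>0$. Unbounded likelihood ratios and a continuum of tuning parameters also remain to be treated.

\section*{References}
\begingroup\small\parindent0pt\parskip3pt

Alon, N., Ben-David, S., Cesa-Bianchi, N., Haussler, D., 1997. Scale-sensitive dimensions, uniform convergence, and learnability. J. ACM 44, 615--631.

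Anthony, M., Bartlett, P.L., 2000. Function learning from interpolation. Combin. Probab. Comput. 9, 213--225.

Bayle, A., Janson, L., Mackey, L., 2026. The relative instability of model comparison with cross-validation. arXiv:2508.04409.

Bellec, P.C., 2026. Simultaneous analysis of approximate leave-one-out cross-validation and mean-field inference II: general convex penalties. arXiv:2611.21877.

Bellec, P.C., Zhang, C.-H., 2021. Second-order Stein: SURE for SURE and other applications in high-dimensional inference. Ann. Statist. 49, 1864--1903.

Bousquet, O., Elisseeff, A., 2002. Stability and generalization. J. Mach. Learn. Res. 2, 499--526.

Bousquet, O., Klochkov, Y., Zhivotovskiy, N., 2020. Sharper bounds for uniformly stable algorithms. Proc. 33rd Conference on Learning Theory, 610--626.

Celisse, A., 2014. Optimal cross-validation in density estimation with the $L^2$-loss. Ann. Statist. 42, 1879--1910.

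Chatterjee, S., 2014. A new perspective on least squares under convex constraint. Ann. Statist. 42, 2340--2381.

Hall, P., 1987. On Kullback-Leibler loss and density estimation. Ann. Statist. 15, 1491--1519.

Kearns, M., Ron, D., 1999. Algorithmic stability and sanity-check bounds for leave-one-out cross-validation. Neural Comput. 11, 1427--1453.

Ledoux, M., 2001. The Concentration of Measure Phenomenon. American Mathematical Society.

Lei, J., 2025. A modern theory of cross-validation through the lens of stability. arXiv:2505.23592.

Lian, H., 2007. Cross validation for comparing multiple density estimation procedures. arXiv preprint, August 2007.

Marron, J.S., 1987. A comparison of cross-validation techniques in density estimation. Ann. Statist. 15, 152--162.

Petrov, V.V., 1995. Limit Theorems of Probability Theory. Oxford University Press.

Rahnama Rad, K., Zhou, W., Maleki, A., 2020. Error bounds in estimating the out-of-sample prediction error using leave-one-out cross validation in high-dimensions. arXiv:2003.01770.

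Shao, J., 1993. Linear model selection by cross-validation. J. Amer. Statist. Assoc. 88, 486--494.

Stone, C.J., 1984. An asymptotically optimal window selection rule for kernel density estimates. Ann. Statist. 12, 1285--1297.

van de Geer, S., Wainwright, M.J., 2017. On concentration for (regularized) empirical risk minimization. Sankhy\=a A 79, 159--200.

van der Laan, M.J., Dudoit, S., Keles, S., 2004. Asymptotic optimality of likelihood-based cross-validation. Stat. Appl. Genet. Mol. Biol. 3, Article 4.

Yang, Y., 2007. Consistency of cross validation for comparing regression procedures. Ann. Statist. 35, 2450--2473.

Yang, Y., Barron, A., 1999. Information-theoretic determination of minimax rates of convergence. Ann. Statist. 27, 1564--1599.

\endgroup
\end{document}
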